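# WHEN ONE COHORT IS ENOUGH: THE MINIMAX PRICE OF LEARNING A RANDOMIZATION DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No randomization design is the most precise for every population, and the outcomes that would identify the best one appear only after treatment is assigned. Recent work escapes this circle by learning across many cohorts. We show that one cohort suffices, and we determine the price. Take $n$ units with arbitrary fixed bounded potential outcomes and any $H$ centered designs whose covariances have operator norm at most $\lambda$. A two-stage experiment keeps every treatment probability at one half, is exactly unbiased, and matches the normalized variance of the best design up to $O((\lambda\log H/n)^{1/4})$. The fourth root is optimal. When $\lambda$ exceeds an absolute constant and $H\ge n^2$, the minimax excess over all fully sequential experiments and all estimators is $\min\{1,(\lambda\log H/n)^{1/4}\}$, up to absolute constants. In this range the best design's variance is attainable exactly when $\lambda\log H=o(n)$. Without an interim look at outcomes, no estimator attains it. With one look, further looks cannot improve the rate. The lower bound builds designs from an expander code, so that early assignments can be neither chosen correctly nor repaired later.

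## 1 INTRODUCTION

The precision of an experiment depends on how its assignments are correlated. Matching, rerandomization, and discrepancy-based balancing each remove variance in some outcome directions and add it in others (Morgan & Rubin, 2012; Harshaw et al., 2024). Suppose a hospital has enrolled $n$ patients in a trial that it will run once. It can pair them on any of millions of prognostic scores, or balance them under any of many kernels. The best choice depends on the potential outcomes of these particular patients, and no advance choice is best for every population (Kallus, 2018).

Anonymous (2026) showed that differences between design variances can be estimated even though the variances themselves cannot, and used this to learn a design over repeated cohorts. That method obtains feedback by randomizing entire cohorts independently, so it learns nothing until at least one cohort is complete. Two-stage methods do learn within a study. They typically assume sampling from a superpopulation (Bai, 2022; Tabord-Meehan, 2023; Zhang et al., 2026) or tune a fixed number of parameters in one design family (Han & Deng, 2026). We consider one fixed population and an arbitrary library of designs.

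This setting is harder in two ways. Design variances differ through *pairs* of units, and a small pilot contains very few of the pairs. Also, the benchmark coordinates all $n$ assignments, while each observation permanently fixes one of them. *Can a single experiment be as precise as the best design for its own units, and how much must it lose?*

We answer both questions. Let $\mathfrak R(n,H,\lambda)$ be the minimax excess of $n$ times the mean squared error over its value under the best library design. For large $n$, $H\ge n^2$, and $\lambda$ above an absolute constant,

$$
\mathfrak R(n,H,\lambda)\asymp\min\Big\{1,\Big(\frac{\lambda\log H}{n}\Big)^{1/4}\Big\}. \tag{1}
$$

The upper bound holds for all parameter values. Its exponent comes from a simple tradeoff. A random pilot containing a fraction $p$ of the units contains a fraction $p^2$ of the pairs. It compares designs to accuracy about $p^{-1}\sqrt{\lambda\log H/n}$ and costs about $p$ in normalized variance.

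One might expect continual updating to improve such a two-stage rate. The main work of this paper is to prove that it cannot. The lower bound allows the experimenter to choose the order of the units, adapt after every outcome, abandon equal treatment probabilities, and use a biased nonlinear estimator.

The paper makes three contributions. **(i) Learning within one cohort:** a vanishing pilot suffices to match the best of $e^{o(n/\lambda)}$ designs on every bounded population (Theorems 3.1 and 4.1). **(ii) The minimax rate:** no sequential experiment improves on the fourth root, and every nonadaptive experiment has constant worst-case excess (Theorem 6.2). **(iii) Adjustment and inference:** the same pilot selects a covariate adjustment jointly with the design and provides a conservative variance estimate (Corollary 4.2 and Proposition 4.3).

Section 2 sets up the problem. Sections 3 and 4 give the upper bound, Sections 5 and 6 the lower bound, and Section 7 the limits of the results. Related work and complete proofs are in the appendix.

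## 2 FINITE-POPULATION DECISION PROBLEM

Fix treated and control potential outcomes $a,b\in[-1,1]^n$. Put $\mu=a+b$, $\delta=a-b$, and $\tau=n^{-1}\mathbf 1^\top\delta$. Assigning $Z_i=1$ reveals $Y_i=a_i$, and assigning $Z_i=-1$ reveals $Y_i=b_i$. The Horvitz–Thompson estimator is

$$
\widehat\tau=\frac2nZ^\top Y=\tau+\frac1n\mu^\top Z. \tag{2}
$$

A *centered design* $D_h$ is a mean-zero law on $\{-1,1\}^n$. Its covariance $\Sigma_h$ has unit diagonal, and its normalized variance is

$$
v_h=n\operatorname{Var}_{D_h}(\widehat\tau)=\mu^\top\Sigma_h\mu/n .
$$

Index $0$ denotes independent fair assignment, for which $v_0\le4$. For $H\ge2$ and $1\le\lambda\le n$, an *$(H,\lambda)$-library* is a list of at most $H$ centered designs with $\Sigma_h\preceq\lambda I$. The designs may depend on baseline covariates in any way. Throughout,

$$
\rho=\lambda\log H/n .
$$

**Example 2.1 (Running single-site trial).** *Matched pairs have $\lambda=2$. Symmetric rerandomization of independent signs with acceptance probability $q$ has $\lambda\le1/q$. The Gram–Schmidt Walk design with robustness parameter $\varphi$ has $\lambda\le1/\varphi$ (Harshaw et al., 2024). Suppose the hospital sorts its patients by a linear score in $d$ covariates, breaking ties by index, and pairs neighbors. The order is determined by the signs of $\binom n2$ linear forms on $\mathbb R^d$, so all such scores together give $H\le n^{2d}$ designs.*

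An *experiment* has $n$ steps. At each step it chooses an unassigned unit and a treatment, and then observes that unit's outcome. Its choices may depend on the library, all earlier observations, and an independent random seed $U$. It ends with an arbitrary estimate $\widetilde\tau$. Define

$$
\mathfrak R(n,H,\lambda)=\sup_{\text{libraries}}\ \inf_{\text{experiments}}\ \sup_{a,b\in[-1,1]^n}\Big\{n\,\mathbb E(\widetilde\tau-\tau)^2-\min_{h\ge1}v_h\Big\}. \tag{3}
$$

An experiment is *nonadaptive* if its assignments ignore outcomes; its estimator remains arbitrary. Write $\mathfrak R^{\rm na}$ for (3) restricted to these experiments. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 STEP 1: A SMALL PILOT COMPARES EVERY DESIGN

Place each unit in a pilot set $S$ independently with probability $p$, and give the pilot units independent fair signs. Define

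$$
\widehat\mu_i=\frac{2Y_i}{p}\mathbf 1\{i\in S\},\qquad \widehat s_h=\frac1n\widehat\mu^\top\Sigma_h\widehat\mu . \tag{4}
$$

**Theorem 3.1 (Uniform pilot comparison).** *Let $0<p\le1/2$ and $\omega=\|\widehat\mu-\mu\|^2/n$. For every $(H,\lambda)$-library and every population, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C(p+\rho/p^3)$ such that*

$$
|\widehat s_h-\omega-v_h|\le p\,v_h+\Xi\qquad\text{for all }h\in\{0,\dots,H\}. \tag{5}
$$

The vector $\widehat\mu$ is a poor estimate of $\mu$, and the unobserved error $\omega$ can be of order $1/p$. Because every covariance has unit diagonal, however, all scores contain the same $\omega$. This is the cancellation identified by Anonymous (2026). Theorem 3.1 shows that the remaining error is uniformly small when only a vanishing fraction of one cohort is observed.

## 4 STEP 2: ONE EXPERIMENT ATTAINS THE BEST VARIANCE

After the pilot, the experiment draws from the selected design and uses only the coordinates that are still unassigned.

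**Algorithm 1** Pilot, compare, and complete

1. If $\rho>1/16$, assign all units independently and report (2). Otherwise set $p=\rho^{1/4}$.
2. Run the pilot and choose $\widehat h\in\arg\min_{0\le h\le H}\widehat s_h$.
3. Draw a fresh $G\sim D_{\widehat h}$ and set $Z_i=G_i$ for $i\notin S$.
4. Report (2), using all $n$ units.

**Theorem 4.1 (Single-cohort oracle inequality).** *Let $v_*=\min_{0\le h\le H}v_h$. For every $(H,\lambda)$-library and every population, Algorithm 1 treats each unit with probability one half, satisfies $\mathbb E\widehat\tau=\tau$, and has*

$$
n\,\mathbb E(\widehat\tau-\tau)^2\le v_*+C\min\{1,\rho^{1/4}\}. \tag{6}
$$

**Hospital interpretation.** In Example 2.1 the trial matches the best linear-score pairing of its own patients up to $O((d\log n/n)^{1/4})$. No outcome model is assumed. A hospital network that runs the algorithm at every site competes with the best design *for each site*, even when the sites are unrelated.

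A candidate may also carry a prespecified adjustment $u_h\in[-2,2]^n$. Its estimator is then $n^{-1}Z^\top(2Y-u_h)$, with normalized variance $v_h=(\mu-u_h)^\top\Sigma_h(\mu-u_h)/n$. Set $u_0=0$.

**Corollary 4.2 (Joint choice of design and adjustment).** *Replace $\widehat\mu$ by $\widehat\mu-u_h$ in the $h$th score, and subtract $n^{-1}\sum_{i\notin S}Z_iu_{\widehat h,i}$ from the final estimate. All conclusions of Theorem 4.1 hold for the adjusted variances.*

In the unadjusted case, the scores also yield an interval.

**Proposition 4.3 (Conservative inference).** *Suppose $\rho\le1/16$ and let $\widehat v=\widehat s_{\widehat h}-(1-p)\widehat s_0$. Then*

$$
\mathbb E\big|\widehat v-v_*-\|\delta\|^2/n\big|\le Cp .
$$

*For $\alpha\in(0,1)$, the interval $\widehat\tau\pm\{(\max(\widehat v,0)+\sqrt p)/(\alpha n)\}^{1/2}$ covers $\tau$ with probability at least $1-\alpha-C\sqrt p$.*

Algorithm 1 looks at outcomes once and never tries to compensate for its pilot assignments. Steps 3 and 4 show that neither simplification affects the minimax rate.

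## 5 STEP 3: EARLY MISTAKES CANNOT BE REPAIRED

For a sign matrix $W=(w_1,\dots,w_r)\in\{-1,1\}^{n\times r}$, let $D_W$ pick a uniform column and multiply it by a fair sign. Its covariance is $WW^\top/r$. Write $v_W$ for its normalized variance. Given a set $J$ of *core units*, let $\operatorname{dist}(z,W)$ be the smallest number of core units on which $z$ differs from one of the vectors $\pm w_k$.

**Proposition 5.1 (Cost of missing the best design).** *There are absolute constants $\alpha_0,\beta,c_0>0$ and $K\ge1$ with the following property. For all large $n$ there is a core $J$ of size $N\ge\alpha_0n$ and, for each integer $1\le r\le\beta N$, a law $\nu$ on sign matrices satisfying $WW^\top/r\preceq(Kn/r)I$. For each $W$ in its support and each integer $1\le m\le N/2$, there is a prior $\Pi_{W,m}$ on $[-1,1]^{2n}$ under which every experiment, even one that knows $W$, satisfies*

$$
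n\,\mathbb E(\widetilde\tau-\tau)^2-\mathbb Ev_W\ \ge\ \frac{c_0m}{n}\Big(\mathbb P\{\operatorname{dist}(Z,W)\ge m/8\}-\frac14\Big). \tag{7}
$$

**Why repair fails.** All the designs draw their assignments from one error-correcting code, defined by sparse balance constraints $Az=0$. The outcomes have a strong component and a weak one. Every codeword cancels the strong component, but any other assignment leaves unavoidable variance at least of order $\|Az\|^2$. The weak component has variance of order $m/N$ per core unit, and only assignments close to some $\pm w_k$ nearly cancel it.

An experiment that has already made $m/8$ wrong assignments has two options. It can finish near some $\pm w_k$ and violate order $m$ constraints, or finish far from all of them and retain the weak component. Either costs order $m/n$.

## 6 STEP 4: EARLY MISTAKES CANNOT BE AVOIDED

The strong component is the same for every $W$, so only the weak one indicates which design is best. For suitable $m$, it reveals too little during the first $m$ core assignments.

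**Proposition 6.1 (Assignment precedes identification).** *For the construction of Proposition 5.1, there is an absolute $c_2\in(0,1/6]$ such that the following holds for large $n$ and $H\ge n^2$. Let*

$$
\sqrt n\le m\le c_2N\min\{1,(\log H/r)^{1/4}\}. \tag{8}
$$

*Draw $W_1,\dots,W_H$ independently from $\nu$, an independent uniform index $\theta$, and a population from $\Pi_{W_\theta,m}$. Every experiment that is given $W_1,\dots,W_H$ satisfies*

$$
\mathbb P\{\operatorname{dist}(Z,W_\theta)\ge m/8\}\ge1/2 .
$$

*For nonadaptive experiments, this also holds with $m=\lfloor N/2\rfloor$.*

Taking $r$ of order $n/\lambda$ and combining the four steps gives the main result.

**Theorem 6.2 (Minimax price of learning a design).** *There are absolute constants $n_0,\lambda_0,c,C>0$ such that, whenever $n\ge n_0$, $\lambda_0\le\lambda\le n$, and $H\ge n^2$,*

$$
c\min\{1,\rho^{1/4}\}\le\mathfrak R(n,H,\lambda)\le C\min\{1,\rho^{1/4}\},\qquad c\le\mathfrak R^{\rm na}(n,H,\lambda)\le4. \tag{9}
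$$

The nonadaptive bound covers every estimator. Thus regression adjustment after a fixed randomization, however flexible, cannot in general substitute for learning the design.

For bounded $\lambda$, ordinary matching already shows where learning becomes impossible.

**Proposition 6.3 (Threshold for bounded $\lambda$).** *For every fixed $\lambda\ge2$, we have $\mathfrak R(n,H_n,\lambda)\to0$ if and only if $\log H_n=o(n)$.*

## 7 DISCUSSION

Learning a randomization design requires neither repeated cohorts nor a sampling model. It does require an interim look at outcomes, and in the worst case one look is as good as $n$, up to constants. The rate is a fourth root because design information lies in pairs of units, while the cost of acquiring it is paid unit by unit.

The results assume bounded outcomes, no interference, and pilot outcomes that arrive before the remaining assignments. The constants, including $\lambda_0$, are large and unoptimized. Algorithm 1 evaluates all $H$ scores, so very large libraries need an optimization routine. The lower bound concerns the worst library. We do not determine the exact rate for $H<n^2$, for $\lambda<\lambda_0$, or for special families such as matched pairs, where a unit's partner can partly offset an early assignment.

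## REFERENCES

Anonymous. When comparison is easier than evaluation: Learning better randomization designs. Submission to ICLR 2027, 2026.

Yuehao Bai. Optimality of matched-pair designs in randomized controlled trials. *American Economic Review*, 112(12), 2022.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Fangyi Chen, Shu Ge, Jian Qian, and Christopher Harshaw. Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.

Max Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.

Jessica Dai, Paula Gradu, and Christopher Harshaw. CLIP-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. In *NeurIPS*, 2023.

Jack Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77, 1965.

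Ehud Friedgut, Gil Kalai, and Assaf Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29(3), 2002.

Tingxuan Han and Ke Deng. Data-adaptive rerandomization for $2^K$ factorial designs. arXiv:2609.02078, 2026.

Christopher Harshaw, Fredrik Sävje, Daniel A. Spielman, and Peng Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association*, 119(548):2934–2946, 2024.

Nathan Kallus. Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society: Series B*, 80(1):85–112, 2018.

Kari Lock Morgan and Donald B. Rubin. Rerandomization to improve covariate balance in experiments. *The Annals of Statistics*, 40(2):1263–1282, 2012.

Daniel Russo and James Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

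Michael Sipser and Daniel A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

Max Tabord-Meehan. Stratification trees for adaptive randomisation in randomised controlled trials. *Review of Economic Studies*, 90(5), 2023.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Siyu Zhang, Wei Ma, and Jiahui Xin. Two-stage randomization with a learned balancing score: Efficiency and robust inference. arXiv:2611.36996, 2026.

Shuheng Zhou. Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli*, 25(3):1603–1639, 2019.

## A RELATION TO EXISTING PARADIGMS

**Learning a design.** The library formulation and the cancellation of covariance diagonals come from Anonymous (2026), whose regret bound is against a fixed policy across cohorts. Han & Deng (2026) is the closest precedent for Algorithm 1. They learn a rerandomization criterion from a random subset of a finite population and obtain oracle precision asymptotically, in fixed covariate dimension. Bai (2022), Tabord-Meehan (2023), and Zhang et al. (2026) use first-stage data under independent sampling. The idea of a pilot is therefore established. What is new here is the finite-sample guarantee for arbitrary libraries and its optimality among all sequential experiments.

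**Other minimax benchmarks.** Adaptive Neyman allocation learns treatment probabilities and regression coefficients (Dai et al., 2023; Chen et al., 2025). Its comparators assign units independently, and Chen et al. show that the optimal dependence on $n$ is $n^{-1/2}$ under their conditions. Cytrynbaum (2026) derives minimax excess variances over smoothness classes for designs that do not use outcomes. Our comparators may have arbitrary dependence subject to the spectral bound.

**Borrowed techniques.** Lemma B.1 uses a form of the sparse Hanson–Wright inequality (Zhou, 2019), which we prove as needed. Lemma C.1 uses the unique-neighbor argument for expander codes (Sipser & Spielman, 1996). The last step of Lemma C.2 is a weak version of the theorem of Friedgut et al. (2002). Controlling adaptive selection through mutual information is in the spirit of Russo & Zou (2016).

## B PROOFS FOR COMPARISON AND SELECTION

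We use the decoupling inequality (Vershynin, 2018, Theorem 6.1.1). If $f$ has independent centered coordinates, $f'$ is an independent copy, $\Omega$ has zero diagonal, and $F$ is convex, then $\mathbb EF(f^\top\Omega f)\le\mathbb EF(4f^\top\Omega f')$.

**Lemma B.1.** *Let $0<p\le1/2$ and $|\kappa|\le2/p$. For $0\le h\le H$, let $x_h$ have independent coordinates in $[-1,1]$, each nonzero with probability at most $p$. Let $y_h\in\mathbb R^n$ be deterministic. Put $e_h=\kappa(x_h-\mathbb Ex_h)$ and $q_h=y_h^\top\Sigma_hy_h$. There is $\Xi\ge0$ with $\mathbb E\Xi\le C(p+\rho/p^3)$ such that, for all $h$,*

$$
\big|(y_h+e_h)^\top\Sigma_h(y_h+e_h)-\|e_h\|^2-q_h\big|\le pq_h+n\Xi .
$$

*Proof.* Fix $h$, and write $f=x_h-\mathbb Ex_h$ and $\Omega=\Sigma_h-I$. Then $\Omega$ has zero diagonal, $\|\Omega\|\le\lambda$, and $\sum_j\Omega_{ij}^2\le(\Sigma_h^2)_{ii}\le\lambda$. The expression inside the absolute value equals

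$$
E_h=2\kappa\,y_h^\top\Sigma_hf+\kappa^2f^\top\Omega f .
$$

Let $\eta_i\sim\text{Bernoulli}(p)$ and $g_i\sim\mathcal N(0,1)$ be independent. By symmetrization, for every real $t$,

$$
\mathbb Ee^{tf_i}\le\mathbb E\cosh(2tx_{hi})\le1-p+pe^{2t^2}=\mathbb Ee^{2t\eta_ig_i}.
$$

Decouple, and apply this comparison first to $f$ and then to $f'$. For $|t|\le1/(32\lambda)$,

$$
\begin{aligned}
\mathbb Ee^{tf^\top\Omega f}
&\le\mathbb E\exp\Big(16t\sum_{i,j}\Omega_{ij}\eta_i\eta'_jg_ig'_j\Big)\\
&\le\mathbb E\exp\Big(256t^2\sum_{i,j}\Omega_{ij}^2\eta_i\eta'_j\Big)
\le\exp(1024t^2p^2\lambda n).
\end{aligned}
$$

For the second inequality, the Gaussian integral is $\prod_k(1-256t^2\sigma_k^2)^{-1/2}$, where $\sigma_k\le\lambda$ are the singular values of $(\Omega_{ij}\eta_i\eta_j')$. For the third, integrate $\eta$ and then $\eta'$, using $\mathbb Ee^{y\eta_i}\le e^{2py}$ for $0\le y\le1$.

Hoeffding's lemma gives $\mathbb E\exp(t\,y_h^\top\Sigma_hf)\le\exp(t^2\lambda q_h/2)$. By Cauchy–Schwarz,

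$$
\mathbb Ee^{tE_h}\le\exp\{2^{15}t^2\lambda(q_h+n)/p^2\}\qquad\text{for }|t|\le p^2/(256\lambda).
$$

At $t_0=p^3/(2^{15}\lambda)$, this says $\mathbb E\exp\{t_0(\pm E_h-p(q_h+n))\}\le1$. Hence $\Xi_0=\max_h(|E_h|-p(q_h+n))_+$ satisfies $\mathbb Ee^{t_0\Xi_0}\le2H+3$. Jensen's inequality gives $\mathbb E\Xi_0\le\log(2H+3)/t_0$. Take $\Xi=p+\Xi_0/n$. □

*Proof of Theorem 3.1.* Let $\eta_i=\mathbf 1\{i\in S\}$. Since $\mathbb E\widehat\mu=\mu$, Lemma B.1 applies with $x_{hi}=\eta_iY_i$, $\kappa=2/p$, and $y_h=\mu$. Taking $y_h=\mu-u_h$ proves (5) for adjusted scores as well. □

*Proof of Theorem 4.1 and Corollary 4.2.* The case $\rho>1/16$ follows from $v_0\le4$. Otherwise $p=\rho^{1/4}\le1/2$ and $\mathbb E\Xi\le Cp$. By (5), $(1-p)v_{\widehat h}\le(1+p)v_*+2\Xi$. Since $v_*\le4$,

$$
v_{\widehat h}\le v_*+16p+4\Xi. \tag{10}
$$

Let $\mu^{(h)}$ be $\mu-u_h$ with its pilot coordinates set to zero. The estimation error, multiplied by $n$, is

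$$
\sum_{i\in S}\mu_iZ_i+G^\top\mu^{(\widehat h)}.
$$

The pilot signs are fair, and $G$ is centered given the pilot. This proves the claims about treatment probabilities and bias. It also shows that the two terms are uncorrelated. The first has second moment $p\|\mu\|^2\le4pn$.

For the second, apply Lemma B.1 with $y_h=(1-p)(\mu-u_h)$, $x_{hi}=\eta_i(\mu_i-u_{hi})/4$, and $\kappa=-4$. Then $y_h+e_h=\mu^{(h)}$. Simultaneously for all $h$,

$$
\frac1n\mu^{(h)\top}\Sigma_h\mu^{(h)}\le(1+p)(1-p)^2v_h+\frac{16}n\sum_i(\eta_i-p)^2+\Xi',
$$

where $\mathbb E\Xi'\le Cp$. Set $h=\widehat h$, take expectations, and use (10). □

*Proof of Proposition 4.3.* By (5), both $|\widehat s_{\widehat h}-\omega-v_*|$ and $|\widehat s_0-\omega-v_0|$ are at most $4p+\Xi$. The variable $p\widehat s_0=4(np)^{-1}\sum_{i\in S}Y_i^2$ has mean $v_0+\|\delta\|^2/n$. Its variance is at most $16/(np)\le Cp^3$, because $np^4\ge\log2$. Writing $\widehat v=(\widehat s_{\widehat h}-\widehat s_0)+p\widehat s_0$ proves the first claim.

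Markov's inequality now gives $\mathbb P(\widehat v<v_*-\sqrt p/2)\le C\sqrt p$. By (6), the event $n(\widehat\tau-\tau)^2>(v_*+\sqrt p/2)/\alpha$ has probability at most $\alpha+C\sqrt p$. Outside these two events the interval covers $\tau$. □

## C PROOFS FOR THE HARD LIBRARY

We use three standard facts (Vershynin, 2018; Boucheron et al., 2013).

**(F1)** Suppose a random $k\times l$ matrix $G$ satisfies $\mathbb Ee^{tx^\top Gy}\le e^{t^2\sigma^2}$ for all real $t$ and unit vectors $x,y$. Then $\mathbb E\|G\|\le C\sigma\sqrt{k+l}$. This follows by maximizing over two $1/4$-nets.

**(F2)** Suppose $w_1,\dots,w_r\in\mathbb R^m$ are i.i.d. and $\mathbb Ee^{x^\top w_k}\le e^{21\|x\|^2}$ for all $x$. With probability at least $1-2e^{-m}$,

$$
\Big\|\sum_k(w_kw_k^\top-\mathbb Ew_kw_k^\top)\Big\|\le C(\sqrt{rm}+m).
$$

This follows from Bernstein's inequality on a $1/4$-net.

**(F3)** Suppose $g$ is Gaussian with covariance $\Gamma$, all $\Gamma_{ii}>0$, and $F$ is a sum of Lipschitz functions of single coordinates. Then

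$$
(\mathbb E\nabla F)^\top\Gamma(\mathbb E\nabla F)\le\operatorname{Var}F(g)\le\|\Gamma\|\,\mathbb E\|\nabla F\|^2 .
$$

The left side is the variance of the projection of $F$ onto linear functions. The right inequality is the Gaussian Poincaré inequality.

### C.1 A code defined by balance constraints

**Lemma C.1.** *There is an absolute $\alpha_0>0$ such that the following objects exist for all large $n$: a set $J=J_1\sqcup J_2\subseteq[n]$ of size $N\ge\alpha_0n$; an integer matrix $A$ with $n$ columns, at most $54$ nonzero entries per row, and absolute column sums at most $12$; and a random $w\in\{-1,1\}^n$. They satisfy:*

1. *$Aw=0$ always.*
2. *Each of $w_{J_1}$ and $w_{J_2}$ consists of independent fair signs.*
3. *$\mathbb Ee^{x^\top w}\le e^{21\|x\|^2}$ for all $x\in\mathbb R^n$.*
4. *If a sign vector $z$ differs from a possible value of $w$ or $-w$ on exactly $t\le\alpha_0N$ units of $J$, then $\|Az\|^2\ge t$.*

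*Proof.* **Expansion.** Put $N_0=36\lfloor n/252\rfloor$. Take twelve independent uniform partitions of $[N_0]$ into blocks of size $36$. Fix $t\le N_0/2$ points and place them one at a time in each partition. Each of the $12t$ placements enters a block already holding one of these points with conditional probability at most $72t/N_0$. If this happens fewer than $4t$ times, at least $4t$ blocks contain exactly one of the points. For a small absolute $\alpha_1>0$,

$$
\sum_{1\le t\le\alpha_1N_0}(eN_0/t)^t\,2^{12t}(72t/N_0)^{4t}<1 .
$$

We may therefore fix partitions in which every set of $t\le\alpha_1N_0$ points meets at least $4t$ blocks exactly once.

**The core.** Let $\chi_i\in\mathbb F_2^{N_0/3}$ indicate the blocks containing $i$, and let $\operatorname{rk}E$ be the rank of $\{\chi_i:i\in E\}$. Edmonds's (1965) theorem states that $E$ contains three disjoint bases of its span if and only if

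$$
|E\setminus F|\ge3(\operatorname{rk}E-\operatorname{rk}F)\qquad\text{for all }F\subseteq E.
$$

Choose a minimal nonempty $E$ with $|E|\ge3\operatorname{rk}E$. One exists because $[N_0]$ satisfies this inequality. Every proper subset has $|F|\le3\operatorname{rk}F$, so $E$ contains disjoint nonempty bases $E_1,E_2,E_3$. Choose $E_3'\subseteq E_3$ with $\sum_{i\in E_3'}\chi_i=\sum_{i\in E_1\cup E_2}\chi_i$, and set $J_1=E_1$ and $J_2=E_2\cup E_3'$.

Every block meets $J$ in an even number of points, so expansion forces $N>\alpha_1N_0$. Set $\alpha_0=\alpha_1/8$. Draw $y$ uniformly from $\{y\in\mathbb F_2^J:\sum_iy_i\chi_i=0\}$, and put $w_i=(-1)^{y_i}$ for $i\in J$. Each of $J_1,J_2$ contains a basis, so any values on one of them extend to a solution. This proves property 2.

**The constraints.** For each block $j$ with $2k>0$ core units, reserve $k$ distinct auxiliary units outside $J$. This uses $6N$ units in total, which is possible because $7N_0\le n$. Define $(Az)_j$ as the sum of the block's core signs minus twice the sum of its auxiliary signs. The stated row and column bounds follow.

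Under $w$, the block has an even number $2l$ of negative core signs. Make a uniformly random set of $l$ of its auxiliary signs negative, independently across blocks. Give all remaining units independent fair signs. Then $Aw=0$.

If $z$ has an odd number of negative core signs in block $j$, then $(Az)_j\equiv2\pmod4$, whatever its auxiliary signs. Expansion now gives property 4.

Finally, property 2 and Cauchy–Schwarz give $\mathbb Ee^{x^\top w_J}\le e^{\|x\|^2}$. Given $w_J$, each auxiliary sign has mean equal to its block's core average. The linear map $T$ from $w_J$ to these means is nonnegative, with row sums $1$ and column sums $6$. Hence $\|T\|^2\le6$. Each block has at most $18$ auxiliary units, so Hoeffding's lemma applied blockwise yields

$$
\mathbb Ee^{x^\top w}\le\exp\big(\|x_J+T^\top x_{\rm aux}\|^2+9\|x_{\rm aux}\|^2+\tfrac12\|x_{\rm rest}\|^2\big)\le e^{21\|x\|^2}.\qquad\square
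$$

### C.2 Random designs on the code

Let $W$ have $r$ independent copies of $w$ as its columns, and let $V$ be its submatrix of core rows.

**Lemma C.2.** *There are absolute $K\ge1$ and $\gamma\in(0,1)$ such that each $\epsilon\in(0,1)$ admits $\beta\in(0,\epsilon/2]$ with the following property. If $1\le r\le\beta N$, then with probability at least $1/2$:*

1. *$\|W\|^2\le Kn$.*
2. *$\|V\|^2\le(1+\epsilon)N$.*
3. *Every sign vector with $\operatorname{dist}(z,W)>\alpha_0N$ has $\|V^\top z_J\|^2\le(1-\gamma)N^2$.*

*Proof.* We use Markov's inequality to bound each failure probability by $1/6$. Fact (F1) gives $\mathbb E\|W\|\le C\sqrt n$ and $\mathbb E\|V\|\le C\sqrt N$, which handles the first property.

The matrix $V^\top V-NI$ has zero diagonal. It therefore equals four times the average, over $T\subseteq[r]$, of its $(T,T^c)$ block padded with zeros. Given the columns $V_T$, fact (F1) bounds the expected norm of $V_T^\top V_{T^c}$ by $C\sqrt r\|V_T\|$. Thus $\mathbb E\|V^\top V-NI\|\le C\sqrt{rN}$, which handles the second property for small $\beta$.

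Let $\sigma$ denote independent fair signs, and put $\psi(x)=\mathbb E|\sigma^\top x|$ for $x\in\mathbb R^r$. Within each $J_l$, the rows $V_i$ are independent uniform sign vectors. Symmetrization and contraction give

$$
\mathbb E\sup_{\|x\|\le1}\{\|Vx\|_1-N\psi(x)\}\le\sum_{l=1}^22\,\mathbb E\Big\|\sum_{i\in J_l}\sigma_iV_i\Big\|\le4\sqrt{rN}.
$$

For small $\beta$, this nonnegative supremum is at most $\gamma N$ with probability at least $5/6$.

On that event, suppose $\|V^\top z_J\|^2>(1-\gamma)N^2$, and set $x=V^\top z_J/\|V^\top z_J\|$. Then $\|Vx\|_1\ge z_J^\top Vx\ge(1-\gamma)N$, so $\psi(x)\ge1-2\gamma$. The variable $G=\sigma^\top x$ therefore satisfies $\mathbb E(|G|-1)^2\le4\gamma$. Consequently,

$$
2(1-\|x\|_\infty^2)\le2(1-\|x\|_4^4)=\mathbb E(G^2-1)^2\le\sqrt{\mathbb E(|G|-1)^2\,\mathbb E(|G|+1)^6}\le C\sqrt\gamma .
$$

For a small absolute $\gamma$, this gives $\|V^\top z_J\|_\infty\ge(1-\gamma)N\|x\|_\infty\ge(1-2\alpha_0)N$. That is, $\operatorname{dist}(z,W)\le\alpha_0N$. □

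Fix the absolute constants

$$
\kappa_0=2^{-60},\qquad c_1=\min\{\gamma/8,\kappa_0^2/16\},\qquad\epsilon=c_1/36,
$$

and take the corresponding $\beta$. Let $\nu$ be the law of $W$ conditioned on the three properties. Then $\nu$ is at most twice the unconditioned law, and $WW^\top/r\preceq(Kn/r)I$ on its support.

The matrix $Q=\mathbb Ew_Jw_J^\top$ has unit diagonal, and $Q\preceq2I$ by Lemma C.1(2). For $W$ in the support of $\nu$, define

$$
M=VV^\top-rQ,\qquad B=I-\frac{M}{(1+\epsilon)N}.
$$

Then $B$ has unit diagonal and $0\preceq B\preceq2I$. Each column satisfies $w_{k,J}^\top Mw_{k,J}\ge N^2-2rN\ge(1-\epsilon)N^2$. Together with Lemma C.2(3), this gives

$$
w_{k,J}^\top Bw_{k,J}\le2\epsilon N,\qquad z_J^\top Bz_J\ge\gamma N\ \text{ if }\operatorname{dist}(z,W)>\alpha_0N. \tag{11}
$$

### C.3 Proof of Proposition 5.1

**The prior.** Put $p=m/N\le1/2$. Choose an absolute $R\ge1$ with $\mathbb P(|\mathcal N(0,2)|>R)\le\epsilon$, and let $\phi$ clip its argument to $[-R,R]$. Draw the following independently:

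- vectors $g\sim\mathcal N(0,pB)$ and $\zeta\sim\mathcal N(0,I)$ indexed by $J$;
- a fair sign $\xi_{j,\pi}$ for each row $j$ of $A$ and each sign pattern $\pi$ on that row's support.

For $\sigma\in\{-1,1\}$, define

$$
y_i(\sigma)=\frac{\mathbf 1\{i\in J\}}{2R}\,\phi(g_i+\sigma\zeta_i)+\kappa_0\sum_{j:A_{ji}\ne0}A_{ji}\sum_{\pi:\pi_i=-\sigma}\xi_{j,\pi}. \tag{12}
$$

Set $a_i=y_i(1)$ and $b_i=y_i(-1)$. These lie in $[-1,1]$, because $12\cdot2^{53}\kappa_0<1/2$. Their joint law is $\Pi_{W,m}$.

**The design $D_W$ has small variance.** The second term of (12) contributes a vector in the row space of $A$ to $\mu$. That vector is orthogonal to every column $w_k$. Hence $2R\,w_k^\top\mu=2w_{k,J}^\top g+F$, where

$$
F=\sum_{i\in J}w_{ki}\{\phi(g_i+\zeta_i)+\phi(g_i-\zeta_i)-2g_i\}.
$$

Given $\zeta$, the function $F$ is odd in $g$ and so has mean zero. Moreover,

$$
|\partial F/\partial g_i|=\mathbf 1\{|g_i+\zeta_i|>R\}+\mathbf 1\{|g_i-\zeta_i|>R\}.
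$$

By (F3), $\mathbb EF^2\le2p\cdot4\epsilon N=8\epsilon m$. By (11), $\mathbb E(2w_{k,J}^\top g)^2\le8\epsilon m$. Therefore

$$
n\,\mathbb Ev_W\le8\epsilon m/R^2. \tag{13}
$$

**Violated constraints cause error.** Fix a sign vector $z$, and let $z|_j$ be its pattern on the support of row $j$. None of the outcomes $y_i(z_i)$ involves any of the signs $\xi_{j,z|_j}$. The event $\{Z=z\}$, and the estimate on that event, are functions of these outcomes and $U$. On the other hand, in

$$
n\tau=\sum_iz_i\{y_i(z_i)-y_i(-z_i)\}, \tag{14}
$$

the coefficient of $\xi_{j,z|_j}$ is $-\kappa_0(Az)_j$. Integrate over these independent signs, sum over $z$, and apply Lemma C.1(4):

$$
n^2\mathbb E(\widetilde\tau-\tau)^2\ge\kappa_0^2\,\mathbb E\|AZ\|^2\ge\frac{\kappa_0^2m}8\,\mathbb P\{m/8\le\operatorname{dist}(Z,W)\le\alpha_0N\}. \tag{15}
$$

**A Gaussian representation.** For $i\in J$, put $\zeta_i'=Z_i\zeta_i$ and $X_i=g_i+\zeta_i'$. By (12), the entire experiment can be run from $(X,\xi,U)$, reading $X_i$ only after $Z_i$ has been chosen.

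For fixed $(g,\xi,U)$, the map $\zeta\mapsto\zeta'$ is a bijection. Its inverse runs the experiment from $X=g+\zeta'$ and multiplies by the resulting signs. On each of finitely many measurable pieces, the map only changes coordinate signs. It therefore preserves standard Gaussian measure. Thus $\zeta'\sim\mathcal N(0,I)$ is independent of $(g,\xi,U)$.

**Distant assignments cause error.** Condition on $(X,\xi,U)$. This fixes $Z$ and $\widetilde\tau$, and leaves $g$ Gaussian with covariance

$$
\Gamma=pB(I+pB)^{-1}\succeq pB/2 .
$$

By (14), the remaining random part of $n\tau$ is $-(2R)^{-1}\sum_{i\in J}Z_i\phi(2g_i-X_i)$. Define $\bar Z_i=Z_i\,\mathbb P(|2g_i-X_i|\le R\mid X)$ for $i\in J$. By (F3), the conditional variance of $n\tau$ is at least

$$
\frac p{2R^2}\bar Z^\top B\bar Z\ge\frac p{2R^2}\Big(\frac12Z_J^\top BZ_J-2\|Z_J-\bar Z\|^2\Big).
$$

Since $2g_i-X_i=g_i-\zeta_i'\sim\mathcal N(0,1+p)$, we have $\mathbb E\|Z_J-\bar Z\|^2\le\epsilon N$. Using (11),

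$$
n^2\mathbb E(\widetilde\tau-\tau)^2\ge\frac m{R^2}\Big(\frac\gamma4\,\mathbb P\{\operatorname{dist}(Z,W)>\alpha_0N\}-\epsilon\Big). \tag{16}
$$

Averaging (15) and (16), and subtracting (13), gives

$$
n^2\mathbb E(\widetilde\tau-\tau)^2-n\,\mathbb Ev_W\ge\frac m{R^2}\big(c_1\mathbb P\{\operatorname{dist}(Z,W)\ge m/8\}-9\epsilon\big).
$$

This is (7) with $c_0=c_1/R^2$. □

## D PROOFS FOR THE MINIMAX BOUND

### D.1 Proof of Proposition 6.1

Write $\mathbf W=(W_1,\dots,W_H)$ and $p=m/N$, and use the Gaussian representation above. Let $S$ be the first $m$ core units assigned, and let $\mathcal T=(S,Z_S,X_S)$. Because each $X_i$ is read after its unit is assigned,

$$
\{S=S_0,\ Z_S=z\}\text{ is determined by }(\mathbf W,\xi,U,X_{S_0}). \tag{17}
$$

Say that $\mathcal T$ *hits* $W$ if $Z$ differs from some $\pm w_k$ on fewer than $m/8$ units of $S$, and *misses* it otherwise. It suffices to show that $\mathcal T$ misses $W_\theta$ with probability at least $1/2$.

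Besides the true law $\mathbb P$, we use two others. Under $\mathbb P_0$, the vector $X\sim\mathcal N(0,(1+p)I)$ is independent of $(\mathbf W,\theta,\xi,U)$. Under $\mathbb P_\otimes$, the record $\mathcal T$ has its $\mathbb P_0$-law and $W\sim\nu$ is drawn independently of it.

**The record depends little on a typical design.** Under $\mathbb P_0$, the matrices $W_h$ and the vector $X$ are independent. The pair $(S,Z_S)$ takes at most $3^N$ values. Writing $\mathsf I$ for mutual information,

$$
\sum_h\mathsf I(W_h;\mathcal T)\le\mathsf I(\mathbf W;\mathcal T)\le\mathsf I(\mathbf W;S,Z_S\mid X)\le N\log3 .
$$

By convexity of relative entropy and Pinsker's inequality,

$$
\operatorname{TV}\big(\operatorname{Law}_{\mathbb P_0}(W_\theta,\mathcal T),\ \mathbb P_\otimes\big)\le\sqrt{n/H}. \tag{18}
$$

**An independent design is rarely hit.** One of $J_1,J_2$ contains at least $m/2$ units of $S$. On those units, an unconditioned column consists of independent fair signs. Hoeffding's inequality, a union bound over the $2r$ signed columns, and the factor two from conditioning give

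$$
\mathbb P_\otimes(\text{hit})\le4re^{-m/16}. \tag{19}
$$

**The likelihood ratio.** Under $\mathbb P$, given $(\mathbf W,\theta,\xi,U)$ with $W_\theta=W$, the vector $X/\sqrt{1+p}$ is $\mathcal N(0,I-L)$, where

$$
L=\frac p{1+p}(I-B)=\kappa_1M,\qquad0<\kappa_1\le p/N .
$$

This matrix has zero diagonal and norm at most $p\le1/6$. Let $L_S$ be its principal submatrix on $S$. Let $\Lambda(W,\mathcal T)$ be the density of $\mathcal N(0,I-L_S)$ relative to $\mathcal N(0,I)$, evaluated at $x=X_S/\sqrt{1+p}$.

By (17), $\Lambda$ is the density of the $\mathbb P$-law of $(W_\theta,\mathcal T)$ relative to its $\mathbb P_0$-law. For each fixed $W$, it is also the $\mathbb P_0$-conditional expectation, given $\mathcal T$, of the likelihood ratio for the whole vector $X$. Hence $\mathbb E_\otimes\Lambda=1$. If $\ell_i$ are the eigenvalues of $L$, Jensen's inequality and a Gaussian integral give

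$$
\mathbb E_\otimes\Lambda^4\le\max_W\prod_i(1-\ell_i)^{-3/2}(1+3\ell_i)^{-1/2}\le e^{Cp^2N}=e^{Cpm}. \tag{20}
$$

**A sharper second moment.** Let $\mathcal G$ be the event that $\|x\|^2\le5m$ and $\|M_S\|\le C(\sqrt{rm}+m)$, with the constant from (F2). Under $\mathbb P_0$ each coordinate is selected before it is read, so $\|x\|^2\sim\chi^2_m$ and $\mathbb P_0(\|x\|^2>5m)\le e^{-m}$. Applying (F2) given $\mathcal T$ yields $\mathbb P_\otimes(\mathcal G^c)\le5e^{-m}$. For small $c_2$, Cauchy–Schwarz and (20) then give

$$
\mathbb E_\otimes[\Lambda^2\mathbf 1_{\mathcal G^c}]\le3 .
$$

On $\mathcal G$, we have $\|M_S\|_F^2\le Cm^2r$. For $m\le r$, this follows from $\|M_S\|_F^2\le m\|M_S\|^2$. For $m>r$, the matrix $M_S+rQ_S$ has rank at most $r$ and norm at most $Cm$, while $\|rQ_S\|_F\le2r\sqrt m\le2m\sqrt r$. Thus $\|L_S\|_F^2\le Cp^4r$ on $\mathcal G$.

Since $\operatorname{tr}L_S=0$ and $(I-L_S)^{-1}\succeq I+L_S$,

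$$
\Lambda^2=\frac{\exp\{-x^\top((I-L_S)^{-1}-I)x\}}{\det(I-L_S)}\le\exp\big(\|L_S\|_F^2-x^\top L_Sx\big).
$$

Fix $\mathcal T$ with $\|x\|^2\le5m$. Under the unconditioned law of $W$, the variables $G_k=(x^\top w_{k,S})^2$ are independent and nonnegative. They satisfy $\mathbb EG_k^2\le Cm^2$ by Lemma C.1(3), and $x^\top L_Sx=\kappa_1\sum_k(G_k-\mathbb EG_k)$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives

$$
\mathbb E\exp(-x^\top L_Sx)\le\exp(r\kappa_1^2\,\mathbb EG_1^2/2)\le e^{Cp^4r}.
$$

Passing to $\nu$ costs a factor two. Altogether, for an absolute $C_1$,

$$
\mathbb E_\otimes\Lambda^2\le D:=5\exp(C_1p^4r). \tag{21}
$$

**Return to the true law.** Because $\min(\Lambda,2D)\ge\Lambda-\Lambda^2/(8D)$, we have $\mathbb E_\otimes\min(\Lambda,2D)\ge7/8$. By (18) and (19),

$$
\mathbb P(\text{miss})\ge\mathbb E_0[\min(\Lambda,2D)\mathbf 1_{\rm miss}]\ge\frac78-2D\Big(4re^{-m/16}+\sqrt{n/H}\Big).
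$$

Condition (8) implies $p^4r\le c_2^4\log H$ and $p^4r\le c_2^3m$. For small $c_2$, therefore, $D\le5\min\{H^{1/8},e^{m/32}\}$. Since $H\ge n^2$ and $m\ge\sqrt n$, the subtracted term is at most $40ne^{-\sqrt n/32}+10n^{-1/4}$. This is below $3/8$ for large $n$.

For a nonadaptive experiment, take $m=\lfloor N/2\rfloor$, let $S$ be any fixed set of $m$ core units, and let $\mathcal T=Z_S$. The law of $(W_\theta,\mathcal T)$ is then the same under $\mathbb P$ and $\mathbb P_0$. Bounds (18) and (19) alone prove the claim. □

### D.2 Proof of Theorem 6.2

Theorem 4.1 and independent assignment give the upper bounds.

Set $\lambda_0=2K/(\alpha_0\beta)$ and $r=\lceil Kn/\lambda\rceil$. Then $r\le2Kn/\lambda\le\beta N$, and every list $D_{W_1},\dots,D_{W_H}$ from the support of $\nu$ is an $(H,\lambda)$-library. Let $m$ be the integer part of the upper limit in (8). That limit is at least $cn^{3/4}$. For large $n$, condition (8) therefore holds and

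$$
m/n\ge c\min\{1,\rho^{1/4}\}.
$$

Fix $\varepsilon'>0$. For each of these finitely many libraries, choose an experiment whose worst-case excess is at most $\mathfrak R(n,H,\lambda)+\varepsilon'$. Average over the library, the index $\theta$, and the population. Since $\min_hv_h\le v_{W_\theta}$, Propositions 5.1 and 6.1 give

$$
\mathfrak R(n,H,\lambda)+\varepsilon'\ge n\,\mathbb E(\widetilde\tau-\tau)^2-\mathbb Ev_{W_\theta}\ge\frac{c_0m}{4n}.
$$

Let $\varepsilon'\to0$. Repeating the argument with nonadaptive experiments and $m=\lfloor N/2\rfloor$ gives $\mathfrak R^{\rm na}\ge c$. □

### D.3 Proof of Proposition 6.3

Sufficiency follows from Theorem 4.1. For necessity, form $k=\min\{\lfloor n/4\rfloor,\lfloor\log_3H\rfloor\}$ disjoint groups of four units. The library contains the $3^k$ designs that split each group into two matched pairs and assign all other units independently. Each has covariance at most $2I$.

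Independently in each group, choose one of the three matchings uniformly. Give the two members of each pair a common $(a_i,b_i)$, drawn uniformly from $\{-1,1\}^2$ and independently across pairs. Set all other outcomes to zero. One library design then has zero variance.

Given the seed and all observations, the groups remain independent, because the likelihood factors over groups. Their contributions to the posterior variance of $n\tau$ therefore add.

Fix one group. Revealing its matching and all potential outcomes outside it can only decrease its expected posterior variance. Given those outcomes and the seed, consider the assignment the experiment makes when all four observations in this group equal $1$. Two of the units receive the same treatment. With probability at least $\frac13\cdot\frac18$, those two are matched and all four observations do equal $1$. Their common unobserved outcome is then a fair sign and contributes variance $4$.

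Hence $n^2\mathbb E(\widetilde\tau-\tau)^2\ge k/6$, so $\mathfrak R(n,H,\lambda)\ge k/(6n)$. This tends to zero only if $\log H=o(n)$. □
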